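# On the Hidden Convexity of the Fischer–Burmeister Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a complementarity problem with a continuously differentiable monotone mapping, all stationary points of the Fischer–Burmeister merit function are known to be solutions. We prove a global version of this theorem. If the mapping is continuous and monotone, the Fischer–Burmeister operator is a uniform limit of homeomorphisms onto one open convex set, and every nonempty level set of the merit function is contractible. If a solution exists, these level sets can be deformed onto the solution set without increasing the merit function. No boundedness or strict feasibility is assumed, and the results extend to symmetric cones. For linear problems on the orthant, the approximation by homeomorphisms and the contractibility at positive levels hold for all row sufficient matrices. Contractibility can fail for a $P_0$-matrix, even if the solution is unique.

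**Key words.** complementarity problems, merit functions, level sets, hidden convexity, row sufficient matrices, symmetric cones.

**AMS (MOS) subject classification.** 90C33, 90C26, 47H05.

**Abbreviated title.** Hidden Convexity of a Merit Function.

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

A standard approach is to minimize the merit function $\Psi$ built from the Fischer–Burmeister function [10]. Geiger and Kanzow [11, Theorem 2.5] proved that the stationary points of $\Psi$ solve (1) if $F$ is continuously differentiable and monotone. Facchinei and Soares [7] weakened monotonicity to the $P_0$-property, and De Luca, Facchinei and Kanzow [5] characterized the stationary points that are solutions. Versions for semidefinite, second-order and general symmetric cones are due to Tseng [23], Chen and Tseng [3], and Pan, Chang and Chen [21].

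These theorems are local in nature. They leave room for a valley of $\Psi$ that runs off to infinity at a positive height and is separated from the solutions by a ridge. Global conclusions have been drawn under additional compactness assumptions. Facchinei [6] uses the Mountain Pass Theorem to show that the solution set of a $P_0$ problem is connected if it has a bounded isolated component. Thoma, Shen and He [22] prove that a smooth function whose stationary points are global minimizers has connected level sets, provided it satisfies a growth condition at infinity. For monotone problems, however, $\Psi$ may have unbounded level sets and may violate the Palais–Smale condition.

In this paper we show that monotonicity alone gives $\Psi$ the global shape of a convex function. Section 2 states the main theorem, which contains the theorem of Geiger and Kanzow, and proves that the underlying operator is a uniform limit of homeomorphisms onto a convex set. Section 3 completes the proof by constructing a global deformation along which $\Psi$ decreases. Section 4 treats linear problems with row sufficient matrices. It also shows that the $P_0$-property does not exclude the valleys just described, so our conclusion is strictly stronger than the absence of spurious stationary points. Symmetric cones are covered in Section 5, and Section 6 contains some final remarks.

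Several of our tools are classical. The continuation argument in Section 2 follows the theory of interior-point mappings of Kojima, Megiddo and Noma [15] and Monteiro and Pang [19, 20]. The smoothed function is taken from Kanzow [14], and identities like Lemma 2.1 (i) are familiar from noninterior continuation methods [13, 14]. Section 3 uses Minty's parametrization [18] and Browder's approximants for nonexpansive maps [2]. To our knowledge, the resulting description of the level sets of $\Psi$ is new.

## 2 The Convexity Theorem

Let $a\circ b$ denote the componentwise product, $a^2:=a\circ a$, and $e:=(1,\dots,1)^T$. For $a,b\in\mathbb R^n$ and $\mu\ge0$ put

$$c_\mu(a,b):=(a^2+b^2+2\mu^2e)^{1/2},\qquad \varphi_\mu(a,b):=c_\mu(a,b)-a-b. \tag{2}$$

Thus $\varphi_0$ is the Fischer–Burmeister function, applied componentwise. It vanishes exactly when $a,b\ge0$ and $\langle a,b\rangle=0$. We need four further properties.

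**2.1 Lemma.**

(i) *Let $r=\varphi_\mu(a,b)$, $u=a+r$ and $v=b+r$. Then $u,v\ge0$ and $u\circ v=\frac12r^2+\mu^2e$. If $\mu>0$, then $u,v>0$.*

(ii) *$\|\varphi_\mu(a,b)-\varphi_0(a,b)\|\le\sqrt2\,\mu\|e\|$.*

(iii) *$\|c_\mu(a,b)-c_\mu(a',b')\|^2\le\|a-a'\|^2+\|b-b'\|^2$. The inequality is strict if $\mu>0$ and $(a,b)\ne(a',b')$.*

(iv) *Let $r=\varphi_0(a,b)\neq0$ and $\alpha+\beta=r$. Suppose that $\tau_k\downarrow0$,*

$$(a^k,b^k)=(a,b)+\tau_k(\alpha,\beta)+o(\tau_k),\qquad \varphi_0(a^k,b^k)=r+o(\tau_k).$$

*Then $\langle\alpha,\beta\rangle<0$.*

**Proof.** We have $u=c_\mu-b\ge0$ and $v=c_\mu-a\ge0$. Expanding $(r+a+b)^2=a^2+b^2+2\mu^2e$ gives the identity in (i), and positivity for $\mu>0$ follows. Part (ii) is immediate. For $\mu>0$, the scalar function $\sqrt{a^2+b^2+2\mu^2}$ has a gradient of norm less than one. This proves (iii), the case $\mu=0$ being a limit.

In (iv), expanding the identity of (i) to first order yields $v\circ\alpha+u\circ\beta=0$. If $r_i\ne0$, then $u_i,v_i>0$ and $\alpha_i+\beta_i\neq0$, so $\alpha_i\beta_i<0$. If $r_i=0$, then $\alpha_i\beta_i=-\alpha_i^2\le0$. Summation gives the claim. □

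Define

$$\Phi_\mu(x):=\varphi_\mu(x,F(x)),\qquad \Phi:=\Phi_0,\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2, \tag{3}$$

and denote the level sets by

$$\mathcal L(\gamma):=\{x\mid\Psi(x)\le\gamma\},\qquad \mathcal L^<(\gamma):=\{x\mid\Psi(x)<\gamma\}.$$

The solution set of (1) is $\mathcal L(0)$. We also introduce the set of shifts that make (1) strictly feasible,

$$\Omega:=\{r\in\mathbb R^n\mid y+r>0\ \text{and}\ F(y)+r>0\ \text{for some } y\in\mathbb R^n\}. \tag{4}$$

Any such $y$ is called a *witness* for $r$. The next example shows that the usual compactness arguments are not available.

**2.2 Example.** Let $n=1$ and $F\equiv1$. The only solution is $x=0$. As $x\to+\infty$, we have $\Psi(x)\to\frac12$ and $\Psi'(x)\to0$. Hence $\mathcal L(\frac12)$ is unbounded and the Palais–Smale condition fails. Nevertheless, $\Phi$ maps $\mathbb R$ homeomorphically onto $\Omega=(-1,\infty)$, where $\Psi$ becomes the convex function $\frac12r^2$.

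We recall the known local result.

**2.3 Theorem** ([11], [7]). *Let $F$ be continuously differentiable. If $F$ is monotone, or more generally if $F'(x)$ is a $P_0$-matrix for every $x$, then all stationary points of $\Psi$ solve (1).*

Our main result is the following. It assumes neither that (1) is solvable nor that any level set is bounded.

**2.4 Theorem.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone.*

(a) *The set $\Omega$ is open and convex, and $\Phi_\mu$ is a homeomorphism from $\mathbb R^n$ onto $\Omega$ for every $\mu>0$.*

(b) *The closure of $\Phi(\mathbb R^n)$ is the convex set $\overline\Omega$.*

(c) *For every open convex set $U\subseteq\mathbb R^n$, the set $\Phi^{-1}(U)$ is empty or contractible.*

(d) *Each of the sets $\mathcal L(\gamma)$ and $\mathcal L^<(\gamma)$ is empty or contractible. If (1) is solvable, its solution set is a strong deformation retract of $\mathcal L(\gamma)$ for every $\gamma\ge0$.*

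(e) *If $x$ does not solve (1), there are $\kappa>0$ and points $z\neq x$ arbitrarily close to $x$ such that $\Psi(z)\le\Psi(x)-\kappa\|z-x\|$.*

For continuously differentiable $F$, part (e) is the theorem of Geiger and Kanzow. Parts (d) and (e) are proved in Section 3.

**Proof of (a)–(c).** (a) Fix $\mu>0$. Suppose that $\Phi_\mu(x)=\Phi_\mu(y)$ with $x\ne y$. The two values of $c_\mu$ then differ by $(x-y)+(F(x)-F(y))$, and Lemma 2.1 (iii) gives $\langle x-y,F(x)-F(y)\rangle<0$. This contradicts monotonicity, so $\Phi_\mu$ is injective. By invariance of domain, it is a homeomorphism onto an open set $G$. Lemma 2.1 (i) shows that $G\subseteq\Omega$.

Take $r^0\in G$ and $r^1\in\Omega$, with witnesses $y^0$ and $y^1$. For $j=0,1$ put

$$f^j:=F(y^j),\qquad u^j:=y^j+r^j>0,\qquad v^j:=f^j+r^j>0.$$

For $\lambda\in[0,1]$ let $r^\lambda:=(1-\lambda)r^0+\lambda r^1$, and define $y^\lambda,f^\lambda,u^\lambda,v^\lambda$ in the same way.

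Suppose that $\Phi_\mu(x)=r^\lambda$, and let $u:=x+r^\lambda$, $v:=F(x)+r^\lambda$. Then $x-y^\lambda=u-u^\lambda$ and $F(x)-f^\lambda=v-v^\lambda$. By monotonicity,

$$\begin{aligned}0&\le(1-\lambda)\langle x-y^0,F(x)-f^0\rangle+\lambda\langle x-y^1,F(x)-f^1\rangle\\&=\langle u-u^\lambda,v-v^\lambda\rangle+\lambda(1-\lambda)\langle y^1-y^0,f^1-f^0\rangle.\end{aligned}$$

Together with Lemma 2.1 (i), this yields

$$\langle u,v^\lambda\rangle+\langle v,u^\lambda\rangle\le\tfrac12\|r^\lambda\|^2+\mu^2\|e\|^2+\langle u^\lambda,v^\lambda\rangle+\lambda(1-\lambda)\langle y^1-y^0,f^1-f^0\rangle. \tag{5}$$

The right-hand side is bounded on $[0,1]$. Moreover, $u,v\ge0$, while $v^\lambda$ ranges over a compact set of strictly positive vectors. Hence $u$, and therefore $x$, is bounded independently of $\lambda$.

It follows that $\{\lambda\in[0,1]\mid r^\lambda\in G\}$ is closed. This set is also relatively open and contains $0$, so it equals $[0,1]$. Thus $G=\Omega$, and this set is convex.

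(b) We have $\Phi(x)=\lim_{\mu\downarrow0}\Phi_\mu(x)\in\overline\Omega$. Conversely, for $r\in\Omega$, Lemma 2.1 (ii) gives $\Phi(\Phi_\mu^{-1}(r))\to r$ as $\mu\downarrow0$.

(c) By (a), the map $(\mu,x)\mapsto(\mu,\Phi_\mu(x))$ is a continuous bijection from $(0,\infty)\times\mathbb R^n$ onto $(0,\infty)\times\Omega$. By invariance of domain, $\Phi_\mu^{-1}(r)$ is therefore jointly continuous in $(\mu,r)$.

Fix $y\in\Phi^{-1}(U)$. For $x\in\Phi^{-1}(U)$ define the continuous positive functions

$$\delta(x):=\min\{1,\operatorname{dist}(\Phi(x),\mathbb R^n\setminus U),\operatorname{dist}(\Phi(y),\mathbb R^n\setminus U)\},\qquad \mu(x):=\frac{\delta(x)}{3\sqrt2\,\|e\|},$$

and let

$$H(x,\lambda):=\Phi_{\mu(x)}^{-1}\big((1-\lambda)\Phi_{\mu(x)}(x)+\lambda\Phi_{\mu(x)}(y)\big),\qquad\lambda\in[0,1].$$

This is well defined because $\Omega$ is convex. The map $H$ is continuous, with $H(x,0)=x$ and $H(x,1)=y$. Two applications of Lemma 2.1 (ii) give

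$$\|\Phi(H(x,\lambda))-(1-\lambda)\Phi(x)-\lambda\Phi(y)\|\le\tfrac23\delta(x).$$

The convex set $U$ contains the open balls of radius $\delta(x)$ about $\Phi(x)$ and $\Phi(y)$. It therefore contains the open ball of that radius about each point between them. Hence $\Phi(H(x,\lambda))\in U$, and $H$ contracts $\Phi^{-1}(U)$ to $y$. □

Two consequences make the convexity explicit.

**2.5 Corollary.** *Let $F$ be continuous and monotone, and let $r^*$ be the point of least norm in $\overline\Omega$.*

(i) *We have $\inf\Psi=\frac12\|r^*\|^2$, and $\frac12\|\Phi(x)-r^*\|^2\le\Psi(x)-\inf\Psi$ for all $x$.*

(ii) *If $F$ is strictly monotone, then $\Phi$ itself is a homeomorphism onto $\Omega$, and $\Psi(\Phi^{-1}(r))=\frac12\|r\|^2$.*

**Proof.** Part (i) follows from Theorem 2.4 (b) and the projection inequality $\langle r^*,\Phi(x)-r^*\rangle\ge0$. In (ii), Lemma 2.1 (iii) and strict monotonicity make $\Phi$ injective. Its range is then an open subset of $\overline\Omega$, and so lies in the open convex set $\Omega$. The argument based on (5) now applies with $\mu=0$. □

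## 3 A Descent Path

Throughout this section $F$ is continuous and monotone, and $S(x):=x+F(x)$. We write $\Delta$ for the difference of a quantity at two points. The key fact is that $-\Phi$ is a monotone function of the variable $s=S(x)$.

**3.1 Lemma.** *The map $S$ is a homeomorphism of $\mathbb R^n$. The map $N(s):=s+\Phi(S^{-1}(s))$ is nonexpansive, and*

$$\|\Delta x\|^2+\|\Delta F\|^2\le\|\Delta S\|^2, \tag{6}$$

$$\langle\Delta\Phi,\Delta S\rangle+\tfrac12\|\Delta\Phi\|^2\le0. \tag{7}$$

**Proof.** By Minty's theorem [18], the sum of the identity and a continuous monotone map on $\mathbb R^n$ is bijective. Inequality (6) restates monotonicity, and it shows that $S^{-1}$ is continuous. Since $N(S(x))=c_0(x,F(x))$, Lemma 2.1 (iii) and (6) give $\|\Delta S+\Delta\Phi\|\le\|\Delta S\|$. So $N$ is nonexpansive, and squaring yields (7). □

For $x\in\mathbb R^n$ and $t\ge0$, let $X(x,t)$ be the solution $z$ of

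$$S(z)=S(x)+t\,\Phi(z). \tag{8}$$

In terms of $s=S(x)$ and $s_t=S(z)$, this reads $s_t=(s+tN(s_t))/(1+t)$. The right-hand side is a contraction in $s_t$ with ratio $t/(1+t)$. Hence $X$ is well defined and continuous on $\mathbb R^n\times[0,\infty)$. Clearly $X(x,0)=x$, and $X(x,t)=x$ for all $t$ if $x$ solves (1).

**3.2 Theorem.** *Let $F$ be continuous and monotone, and put $\psi(t):=\Psi(X(x,t))$.*

(a) *If $x$ does not solve (1), then $\psi$ is strictly decreasing, and $\limsup_{t\downarrow0}(\psi(t)-\psi(0))/t<0$.*

(b) *$\|X(x,t)-x\|\le t\|\Phi(x)\|$.*

(c) *For all $y\in\mathbb R^n$ and $t>0$,*

$$\Psi(X(x,t))\le\Psi(y)+\frac{\|S(x)-S(y)\|^2}{2t^2}.$$

*In particular, $\psi(t)\to\inf\Psi$ as $t\to\infty$.*

(d) *If (1) is solvable, then $X$ extends continuously to $\mathbb R^n\times[0,\infty]$, and $X(x,\infty)$ is a solution for every $x$.*

**Proof.** Write $x_t:=X(x,t)$ and $r_t:=\Phi(x_t)$, so that $s_t=s+tr_t$.

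(a) For $t'>t\ge0$ we have

$$\langle r_{t'}-r_t,\,t'r_{t'}-tr_t\rangle=\tfrac12(t+t')\|r_{t'}-r_t\|^2+(t'-t)(\psi(t')-\psi(t)).$$

Thus (7) gives

$$(t'-t)(\psi(t)-\psi(t'))\ge\tfrac12(1+t+t')\|r_{t'}-r_t\|^2, \tag{9}$$

and $\psi$ is nonincreasing. Also $r_t\neq0$, since otherwise $s_t=s$ and $x=x_t$ would be a solution.

It suffices to show that the upper right derivative of $\psi$ is negative at every $t\ge0$. If this fails at some $t$, there are $\tau_k\downarrow0$ such that $t_k:=t+\tau_k$ satisfies $\psi(t)-\psi(t_k)=o(\tau_k)$. By (9), $r_{t_k}-r_t=o(\tau_k)$. Consequently,

$$\frac{s_{t_k}-s_t}{\tau_k}=r_{t_k}+t\,\frac{r_{t_k}-r_t}{\tau_k}\to r_t.$$

In view of (6), we may pass to a subsequence along which

$$\frac{x_{t_k}-x_t}{\tau_k}\to\alpha,\qquad \frac{F(x_{t_k})-F(x_t)}{\tau_k}\to\beta.$$

Then $\alpha+\beta=r_t$, and monotonicity gives $\langle\alpha,\beta\rangle\ge0$. This contradicts Lemma 2.1 (iv).

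(b) By (6) and (9), $\|x_t-x\|\le\|s_t-s\|=t\|r_t\|\le t\|r_0\|$.

(c) Let $\rho:=\Phi(y)$ and $w:=(S(y)-s)/t$. Then $s_t-S(y)=t(r_t-w)$, so (7) implies $\langle r_t-\rho,r_t-w\rangle\le0$. Therefore

$$\|r_t\|^2\le\langle r_t,\rho+w\rangle-\langle\rho,w\rangle\le\tfrac12\|r_t\|^2+\tfrac12\|\rho\|^2+\tfrac12\|w\|^2,$$

which is the assertion.

(d) The set $Z:=S(\mathcal L(0))$ is the fixed point set of the nonexpansive map $N$. It is therefore closed and convex. Let $\pi$ be the projection onto $Z$, and define $X(x,\infty):=S^{-1}(\pi(S(x)))$.

By (7), $\langle s_t-s,s_t-\pi(s)\rangle\le0$, and hence

$$\|s_t-s\|\le\operatorname{dist}(s,Z). \tag{10}$$

Now let $x^k\to x$ and $t_k\to\infty$ with $t_k$ finite, and put $\sigma^k:=S(X(x^k,t_k))$. By (10), this sequence is bounded, and

$$N(\sigma^k)-\sigma^k=\frac{\sigma^k-S(x^k)}{t_k}\to0.$$

Every accumulation point thus lies in $Z$. By (10), its distance from $s$ is at most $\operatorname{dist}(s,Z)$, so it equals $\pi(s)$. Since $X(\cdot,\infty)$ is continuous as well, the extension is continuous. □

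We can now complete the proof of the main theorem.

**Proof of Theorem 2.4 (d), (e).** The set $\mathcal L^<(\gamma)$ is empty or the preimage under $\Phi$ of an open ball, so Theorem 2.4 (c) applies to it.

Let $\gamma>0$ and $\mathcal L(\gamma)\neq\emptyset$. By Theorem 3.2 (a), the homotopy $X(\cdot,t)$, $0\le t\le1$, keeps $\mathcal L(\gamma)$ inside itself and ends in $\mathcal L^<(\gamma)$. Following it by a contraction of $\mathcal L^<(\gamma)$, we obtain a contraction of $\mathcal L(\gamma)$.

If $\mathcal L(0)$ is nonempty, it is homeomorphic to the convex set $Z$ and hence contractible. In this case Theorem 3.2 (a), (d) show that $X$ is a strong deformation retraction of each $\mathcal L(\gamma)$, $\gamma\ge0$, onto $\mathcal L(0)$.

Finally, (e) follows from Theorem 3.2 (a), (b) by taking $z=X(x,t)$ with small $t>0$. □

## 4 The Linear Case

Let $F(x)=Mx+q$. Following Cottle, Pang and Venkateswaran [4], we call $M$ *row sufficient* if

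$$y\circ M^Ty\le0\quad\Longrightarrow\quad y\circ M^Ty=0,$$

and *column sufficient* if $M^T$ is row sufficient. Positive semidefinite matrices and $P$-matrices are row sufficient. Every row sufficient matrix is a $P_0$-matrix [4]. By a theorem of Fiedler and Pták [9], the $P_0$-property means that

$$\text{for each } z\ne0 \text{ there is an } i \text{ with } z_i\neq0 \text{ and } z_i(Mz)_i\ge0. \tag{11}$$

The next lemma replaces the estimate (5). For $P_*$-matrices, bounds of this kind are classical [16]. Row sufficiency provides no quantitative inequality, so we use a theorem of the alternative, together with a sign argument like the one in [1].

**4.1 Lemma.** *Let $M$ be row sufficient and $\mu>0$. If $\Phi_\mu(x^k)\to r\in\Omega$, then $\{x^k\}$ is bounded.*

**Proof.** Suppose not. Put $r^k:=\Phi_\mu(x^k)$, $u^k:=x^k+r^k$ and $v^k:=F(x^k)+r^k$. By Lemma 2.1 (i), these last two vectors are positive and $u^k\circ v^k$ is bounded. After passing to a subsequence, we can partition the indices into sets $A\neq\emptyset$, $B$ and $E$ as follows:

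- for $i\in A$, $u_i^k\to\infty$ and $v_i^k\to0$;
- for $i\in B$, $v_i^k\to\infty$ and $u_i^k\to0$;
- for $i\in E$, both $u_i^k$ and $v_i^k$ are bounded.

The vectors $x^k_{B\cup E}$ and $(Mx^k)_{A\cup E}$ are bounded. Hence $x^k$ stays at bounded distance from the subspace

$$W:=\{d\mid d_{B\cup E}=0,\ (Md)_{A\cup E}=0\}.$$

Projecting $x^k$ onto $W$ for large $k$, we find $d\in W$ with $d_A>0$ and $(Md)_B>0$.

We claim that the system

$$(Mz)_A>0,\qquad z_B>0,\qquad (Mz+z)_E=0 \tag{12}$$

has no solution. Otherwise let $z':=z-\lambda d$ with $\lambda$ large. Then $z_i'(Mz')_i<0$ for $i\in A\cup B$, and $(Mz')_i=-z_i'$ for $i\in E$. Since $z'\ne0$, this contradicts (11).

Motzkin's transposition theorem, applied to (12), yields a vector $\eta$ with $0\neq\eta_{A\cup B}\ge0$ and $M^Ty=-p$. Here $y$ agrees with $\eta$ on $A\cup E$ and vanishes on $B$, while $p$ agrees with $\eta$ on $B\cup E$ and vanishes on $A$. The product $y_i(M^Ty)_i$ equals $-\eta_i^2$ on $E$ and is zero elsewhere. Row sufficiency therefore forces $\eta_E=0$.

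Thus $y$ and $p$ are nonnegative, not both zero, and supported in $A$ and $B$, respectively. For all $x$ and $r'$,

$$\langle y,F(x)+r'\rangle+\langle p,x+r'\rangle=\langle y,q\rangle+\langle y+p,r'\rangle=:\ell(r'). \tag{13}$$

At $(x^k,r^k)$ the left-hand side tends to zero, so $\ell(r)=0$. Inserting a witness for $r$ gives $\ell(r)>0$, a contradiction. □

**4.2 Theorem.** *Let $F(x)=Mx+q$ with $M$ row sufficient. Then statements (a)–(c) of Theorem 2.4 hold. For every $\gamma>0$, each of the sets $\mathcal L(\gamma)$ and $\mathcal L^<(\gamma)$ is empty or contractible.*

**Proof.** Since $F$ is affine, $\Omega$ is open and convex. Let $\mu>0$, and suppose that $\Phi_\mu(x)=\Phi_\mu(y)$ with $x\ne y$. Lemma 2.1 (iii), applied to single components, gives $(x-y)_i(M(x-y))_i<0$ whenever $x_i\neq y_i$. This contradicts (11).

So $\Phi_\mu$ is a homeomorphism onto an open subset of $\Omega$. By Lemma 4.1, this subset is relatively closed, and hence equals $\Omega$. This proves (a). The proofs of (b) and (c) used only (a) and Lemma 2.1, so they remain valid. The claim about $\mathcal L^<(\gamma)$ follows from (c).

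The scalar function $\frac12\varphi_0^2$ is positively homogeneous of degree two and smooth away from the origin. Its gradient is therefore Lipschitz continuous, and so is $\nabla\Psi$, say with constant $C>0$. For $0\le t\le1/C$,

$$\Psi(x-t\nabla\Psi(x))\le\Psi(x)-\tfrac t2\|\nabla\Psi(x)\|^2.$$

By Theorem 2.3, this homotopy moves $\mathcal L(\gamma)$, within itself, into $\mathcal L^<(\gamma)$. We conclude as in Section 3. □

Row sufficiency is preserved when $M$ is replaced by $DMD$, where $D$ is diagonal with entries $\pm1$. Among matrix classes with this invariance, it is the largest one for which (a) or (b) holds for all $q$.

**4.3 Theorem.** *If $M$ is not row sufficient, there are such a matrix $D$ and a vector $q$ for which both (a) and (b) of Theorem 2.4 fail with $F(x)=DMDx+q$.*

**Proof.** After a suitable change of signs, we may assume that there are $y\ge0$ and an index $m$ with $p:=-M^Ty\ge0$ and $y_mp_m>0$. Identity (13) again holds. If $r=\Phi_\mu(x)$ with $\mu\ge0$, then Lemma 2.1 (i) gives

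$$\ell(r)\ge y_mv_m+p_mu_m\ge2\sqrt{y_mp_mu_mv_m}\ge\sqrt{2y_mp_m}\,|r_m|. \tag{14}$$

Take $q:=(\varepsilon-1)(e-Me)$ and $\bar x:=(\varepsilon-1)e$ with $\varepsilon>0$. Then $\bar x+e=F(\bar x)+e=\varepsilon e$. Hence $e\in\Omega$ and $\ell(e)=\varepsilon\langle y+p,e\rangle$. For small $\varepsilon$, the point $r=e$ violates (14). It therefore lies outside the closure of $\Phi_\mu(\mathbb R^n)$ for every $\mu\ge0$. □

The statement about level sets also fails under the $P_0$-hypothesis of Theorem 2.3, and even under column sufficiency.

**4.4 Example.** Let $n=3$ and

$$F(x):=\Big(\tfrac1{24}x_1-1,\ \ x_2-x_1+11,\ \ 2x_2-x_1-1\Big)^T.$$

The matrix $M$ is triangular with nonnegative diagonal, so it is a $P_0$-matrix. It is column sufficient, because $z\circ Mz\le0$ forces $z_1=z_2=0$. The problem has the unique solution $x^*=(24,13,0)^T$, which is nondegenerate. By Theorem 2.3, $x^*$ is the only stationary point of $\Psi$.

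We have $\Phi(0)=(2,0,2)^T$ and $\Psi(0)=4$. Let $r=\Phi(x)$. If $x_1=11$, then $r_2=\sqrt2|x_2|-2x_2$, so $x_2\le2|r_2|$. The inequality $F_3(x)+r_3\ge0$ now gives

$$12\le4|r_2|+|r_3|\le\sqrt{17}\,\|r\|,$$

that is, $\Psi(x)\ge72/17>4$. If $x_1\le11$, then $r_1\ge-F_1(x)\ge13/24$, and so $\Psi(x)>1/8$.

Thus the plane $x_1=11$ misses $\mathcal L(4)$ and separates $0$ from $x^*$. The level set $\mathcal L(4)$ is disconnected, and no continuous descent path from the origin can reduce $\Psi$ below $1/8$.

## 5 Symmetric Cones

Let $V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, and an inner product satisfying $\langle a\circ b,c\rangle=\langle b,a\circ c\rangle$. Let $K$ be its cone of squares. We now read $a\ge0$ as $a\in K$, and $a>0$ as $a\in\operatorname{int}K$. Then (1)–(4) make sense for $F:V\to V$. This setting includes semidefinite and second-order cone complementarity problems.

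Write $L_ah:=a\circ h$ and $Q_a:=2L_a^2-L_{a^2}$. We use the following facts from [8].

- The cone $K$ is self-dual.
- The operator $Q_a$ is self-adjoint, $Q_aK\subseteq K$, and $Q_ae=a^2$.
- If $c>0$, then $L_c$ and $Q_c$ are positive definite, and $Q_c^{-1}=Q_{c^{-1}}$.

From [12] we use that $\varphi_0(a,b)=0$ is equivalent to $a,b\ge0$, $\langle a,b\rangle=0$. We also use that $c\ge0$ and $c^2\ge a^2$ imply $c\ge a$.

Operator inequalities like (15) below occur in [3, 21, 23], and Lipschitz continuity of $\varphi_0$ is proved in [17]. We include a proof because the exact constant in Lemma 2.1 (iii) is essential here.

**5.1 Lemma.** *Lemma 2.1 holds in $V$.*

**Proof.** Write $c:=c_\mu(a,b)$. In (i), we have $u=c-b\ge0$ and $v=c-a\ge0$ by [12], and the identity follows by the same expansion as before. Let $\mu>0$. If $u$ were not in the interior of $K$, there would be an idempotent $p\neq0$ with $u\circ p=0$. Then $\langle u\circ v,p\rangle=0$, which is impossible since $u\circ v>0$. The same applies to $v$. Part (ii) follows from the spectral decomposition of $a^2+b^2$.

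For (iii), let $\mu>0$ and $T:=Q_c^{-1}(Q_a+Q_b)$. Then $TK\subseteq K$ and $Te=e-2\mu^2c^{-2}\le e$. Hence $T$ maps the bounded neighborhood $\{z\mid-e\le z\le e\}$ of the origin into itself, so its eigenvalues have modulus at most one. Since $T$ is similar to the self-adjoint operator $Q_c^{-1/2}(Q_a+Q_b)Q_c^{-1/2}$, we get $Q_c\succeq Q_a+Q_b$. By the definition of $Q$, this means

$$L_c^2\succeq L_a^2+L_b^2+\mu^2I. \tag{15}$$

The derivative of $c_\mu$ is $(\alpha,\beta)\mapsto L_c^{-1}(L_a\alpha+L_b\beta)$. By (15), its norm is less than one. Integration along a segment proves (iii) for $\mu>0$. Both (iii) and (15) extend to $\mu=0$ by continuity.

In (iv), we have $c_0(a^k,b^k)=c+\tau_kr+o(\tau_k)$. Squaring gives

$$c\circ r=a\circ\alpha+b\circ\beta.$$

By (15), the range of $L_c$ contains the ranges of $L_a$ and $L_b$. Since $r=(L_c-L_a-L_b)e$, there is an $h$ with $c\circ h=r$. Then

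$$\langle a\circ h,\alpha\rangle+\langle b\circ h,\beta\rangle=\langle h,c\circ r\rangle=\|r\|^2,$$

and (15) gives $\|a\circ h\|^2+\|b\circ h\|^2\le\|r\|^2$.

Suppose that $\langle\alpha,\beta\rangle\ge0$. Then $\|\alpha\|^2+\|\beta\|^2\le\|r\|^2$, and therefore

$$\|\alpha-a\circ h\|^2+\|\beta-b\circ h\|^2\le0.$$

It follows that $r=(a+b)\circ h=(c-r)\circ h=r-r\circ h$. Thus $r\circ h=0$ and $\|r\|^2=\langle r\circ h,c\rangle=0$, a contradiction. □

**5.2 Theorem.** *Theorem 2.4, Corollary 2.5 and Theorem 3.2 hold for every symmetric cone $K\subseteq V$ and every continuous monotone map $F:V\to V$.*

**Proof.** Apart from Lemma 2.1 and the characterization of the zeros of $\varphi_0$, the proofs used the orthant only to derive a bound from (5). That step needs $\langle v,u^\lambda\rangle\ge0$ and $\langle u,v^\lambda\rangle\ge\delta\|u\|$ for all $u,v\in K$, with $\delta>0$ independent of $\lambda$. Both inequalities follow from self-duality, because $u^\lambda$ and $v^\lambda$ range over compact subsets of $\operatorname{int}K$. □

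## 6 Final Remarks

For continuous monotone problems, the absence of spurious stationary points is one aspect of a global property. Up to an arbitrarily small uniform perturbation of $\Phi$ and a change of variables, $\Psi$ is half the squared norm on a convex set. Example 4.4 shows that the extension of the stationary point theorem to $P_0$-functions does not carry this property with it.

Our results concern the shape of $\Psi$. The path $X$ is defined implicitly, and we make no claim that the gradient method, or any other standard method, follows it. For row sufficient matrices we have not treated the level $\gamma=0$. It would also be interesting to find a class of nonlinear mappings that covers both Theorem 2.4 and Theorem 4.2.
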